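\documentclass[12pt]{article}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\DeclareMathOperator{\inter}{int}

\begin{document}

\title{A Short Proof of the Limit Theorem for Uniformly Strict Equilibrium
in Repeated Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
What patient players can achieve in a repeated game can often be read off
from static incentive problems. McLean, Obara and Postlewaite show this for
uniformly strict perfect public equilibria of repeated finite games with
private monitoring and cheap talk: the equilibrium payoff set converges to a
set defined by static programs, provided that this set has an interior
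point. We give a short, self-contained proof. The equilibrium is written
down directly in terms of public accounts, and one quadratic inequality
keeps the accounts bounded. We also prove their folk theorem, under their
assumptions.

JEL Classifications: C72, C73, D82
\end{abstract}

\section{Introduction}

In a long relationship, promises about future play can do the work of money.
Fudenberg and Levine \cite{fl} made this precise by describing the
equilibrium payoffs of patient players through static problems with
transfers. The hard part of such a result is the return trip, from solutions
of the static problems to an equilibrium of the repeated game.

In this paper, we shorten that trip for the model of McLean, Obara and
Postlewaite \cite{mop} (henceforth MOP). A finite game is repeated, signals
are private, and messages are public. An equilibrium is uniformly strict if
every one-shot deviation that changes the deviator's action or the
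distribution of continuation payoffs costs her at least a fixed amount
$\eta$. MOP define a set $Q^\eta$ by static programs and show that it
contains the payoffs of all such equilibria in public strategies (their
Theorem 3). Their main theorem (Theorem 14) says that, if $Q^\eta$ has an
interior point, these payoffs fill out $Q^\eta$ as the discount factor
$\delta$ tends to $1$. A folk theorem (Theorem 19) follows under
full-dimensionality, detectability, identifiability and strict best response
conditions.

We prove all three theorems with no added assumption. The idea is to replace
transfers by \emph{bills}, normalized so that a player's expected bill equals
her stage payoff when nobody deviates. To support a payoff profile $v$, open
a public account for each player $i$. In every period, credit it with $v_i$,
debit her bill, and pay interest at the gross rate $1/\delta$. If the
balances stay bounded, this bookkeeping describes an equilibrium with payoff
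$v$. They do stay bounded, for large $\delta$, if the current balances are
used as the welfare weights in the static program.

MOP follow the method of \cite{fl} and Fudenberg, Levine and Maskin
\cite{flm}. They reach the main theorem through six lemmas, on
self-generation, monotonicity in $\delta$, local decomposability and the
geometry of smooth convex sets. Their upper bound also uses compactness of
the equilibrium payoff set. Our construction keeps only the verification
argument of Abreu, Pearce and Stacchetti \cite{aps}, which is written out in
a few lines. A smooth set appears afterwards, solely because MOP's statement
asks for one.

The closest earlier arguments that we know concern equilibria without
uniform strictness. H\"orner, Sugaya, Takahashi and Vieille \cite{hstv} use
compactness of the set of welfare weights to obtain bounded transfers with a
uniform margin, and then confine continuation payoffs to a neighborhood of a
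compact set. We borrow their compactness step. Sugaya and Wolitzky \cite{sw}
prove a folk theorem by showing that a ball around the target is
self-generating, and our bound on balances can be read as a statement of
that kind.\footnote{Blanchard and Jaillet \cite{bj} use balls of promised
utilities for allocation without money. Under perfect monitoring, Fudenberg
and Maskin \cite{fm} and Dasgupta and Ghosh \cite{dg} construct action paths
whose continuation payoffs stay near a target.} The steering rule and its
quadratic estimate come from Blackwell's approachability theorem \cite{b}.
Our contribution is the change of variables, to bills and balances, that
lets Blackwell's estimate do all the geometric work. After this change, one
expansion of a square covers every history and every large $\delta$. There
is no projection onto a set, no curvature lemma, and no separate treatment
of boundary and interior points.

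For the folk theorem we use linear duality, as MOP do, following Kandori and
Matsushima \cite{km}; see also H\"orner, Takahashi and Vieille \cite{htv}.
The saving there is that one form of the dual condition serves for all
welfare weights. Farkas' lemma is the only result that we quote.

\section{Preliminaries}

\subsection{Repeated Games with Private Signals and Public Messages}

\textbf{Stage Game}

\vspace{3mm}

Each player $i\in N=\{1,\dots,n\}$ has finite sets $A_i$ of actions, $S_i$ of
signals and $M_i$ of messages. Their products over players are $A$, $S$ and
$M$. An action profile $a$ yields payoffs $g(a)\in\R^n$ and a signal profile
drawn from $p(\cdot|a)\in\Delta(S)$. Player $i$ sees only her own action and
signal, and then all players announce messages simultaneously.

A \emph{plan} $b_i=(a_i,\rho_i)$ consists of an action and a message strategy
$\rho_i:S_i\to M_i$. Let $B_i$ be the finite set of player $i$'s plans. A
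plan profile $b=(a,\rho)$ induces a distribution $\tilde p(\cdot|b)$ on $M$,
with expectation $\Ex[\,\cdot\,|b]$, and we write $g(b)=g(a)$.

Payoffs in the stage game $G=(N,A,g)$ are normalized so that
$\min_{a_{-i}}\max_{a_i}g_i(a)=0$ for every $i$. Let $V(G)$ be the convex
hull of $g(A)$, let $V^*(G)=\{v\in V(G):v\geq0\}$, and let $A(G)$ be the set
of $a$ for which $g(a)$ is an extreme point of $V(G)$.

\vspace{3mm}

\noindent\textbf{Repeated Game}

\vspace{3mm}

A public history $h$ is a finite sequence of message profiles, and
$\varnothing$ is the empty one. A pure public strategy profile $\sigma$
prescribes a plan profile $\sigma(h)$ at every public history.\footnote{A
strategy also specifies the message that a player sends just after deviating
in action. That choice does not enter Definition \ref{usppe} and may be made
arbitrarily.} Given $\delta\in(0,1)$, let $w^\sigma(h)\in\R^n$ be its expected
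discounted average payoff from $h$ on. The function $w^\sigma$ is bounded and
satisfies
\begin{equation}
w^\sigma(h)=(1-\delta)g(\sigma(h))+\delta\,\Ex[w^\sigma(h,\cdot)|\sigma(h)].
\label{recursion}
\end{equation}

\subsection{Uniformly Strict Equilibrium}

Fix $\eta\geq0$ for the rest of the paper.

\begin{definition}
A transfer $x:M\to\R^n$ \emph{enforces} a plan profile $b$ if
\[
g_i(b)+\Ex[x_i|b]-\eta\ \geq\ g_i(b_i',b_{-i})+\Ex[x_i|b_i',b_{-i}]
\]
for every player $i$ and every deviation $b_i'\in B_i$ that changes her
action or changes the distribution of the vector $x(m)$.
\end{definition}

Adding a constant vector to $x$ affects neither these inequalities nor the
set of deviations to which they apply. So it does not affect whether $x$
enforces $b$.

\begin{definition}[$\eta$-USPPE]
\label{usppe}
A pure public strategy profile $\sigma$ is an \emph{$\eta$-uniformly strict
perfect public equilibrium} if $\frac{\delta}{1-\delta}w^\sigma(h,\cdot)$
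enforces $\sigma(h)$ at every public history $h$.
\end{definition}

This is MOP's Definition 1. We write $E^\eta(\delta)$ for the set of payoffs
$w^\sigma(\varnothing)$ of these equilibria.

\section{Characterization of the Limit Payoff Set}

\subsection{The Bounding Set}

Let $\Lambda$ be the Euclidean unit sphere in $\R^n$. For
$\lambda\in\Lambda$, MOP's static program is to maximize $\lambda\cdot v$ over
triples $(v,b,x)$ subject to
\begin{equation}
v=g(b)+\Ex[x|b],\qquad x\text{ enforces }b,\qquad
\lambda\cdot x(m)\leq0\ \ \forall m\in M.
\label{program}
\end{equation}
Let $k^\eta(\lambda)$ be the supremum, which is $-\infty$ if no triple is
feasible.\footnote{In the sentence following their program, MOP write ``does
not change'' the distribution where their Definition 1 and their proofs
require ``changes''. We use the latter.} The bounding set is
\[
Q^\eta=\{v\in\R^n:\lambda\cdot v\leq k^\eta(\lambda)\ \ \forall\lambda\in\Lambda\}.
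\]
Since $k^\eta(\lambda)\leq\max_a\lambda\cdot g(a)$, it is a compact convex
subset of $V(G)$.

\begin{definition}
A \emph{contract} $(b,y)$ is a plan profile $b$ together with a \emph{bill}
$y:M\to\R^n$ such that $\Ex[y|b]=g(b)$ and $-y$ enforces $b$.
\end{definition}

Substitute $x=v-y$ in (\ref{program}). The first two constraints say that
$(b,y)$ is a contract, and the third says that
$\lambda\cdot v\leq\lambda\cdot y(m)$ for all $m$. Therefore
\begin{equation}
k^\eta(\lambda)=\sup_{\text{contracts }(b,y)}\ \min_{m\in M}\ \lambda\cdot y(m).
\label{maxmin}
\end{equation}

\begin{theorem}[MOP, Theorem 3]
\label{bound}
$E^\eta(\delta)\subseteq Q^\eta$ for every $\delta\in(0,1)$.
\end{theorem}

\begin{proof}
We may assume that $E^\eta(\delta)$ is nonempty. Fix $\lambda\in\Lambda$, and
let $\kappa<\infty$ be the supremum of $\lambda\cdot v$ over $E^\eta(\delta)$.
Take any $\eta$-USPPE, with payoff $v$, first plan profile $b$ and
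continuation payoffs $w(m)\in E^\eta(\delta)$. Put
$y=(v-\delta w)/(1-\delta)$. Then $(b,y)$ is a contract, by (\ref{recursion})
and Definition \ref{usppe}. By (\ref{maxmin}), some $m$ has
$\lambda\cdot y(m)\leq k^\eta(\lambda)$, so
\[
\lambda\cdot v=(1-\delta)\lambda\cdot y(m)+\delta\lambda\cdot w(m)
\leq(1-\delta)k^\eta(\lambda)+\delta\kappa .
\]
Taking the supremum over $v$ gives $\kappa\leq k^\eta(\lambda)$.
\end{proof}

\subsection{The Limit Result}

A compact convex set is \emph{smooth} if it has exactly one supporting
hyperplane at each boundary point. The two parts of the next theorem together
give MOP's main theorem.

\begin{theorem}[MOP, Theorem 14]
\label{limit}
Suppose that $\inter Q^\eta\neq\emptyset$.
\begin{enumerate}
\item[(i)] For every nonempty compact $W\subset\inter Q^\eta$, there is
$\underline\delta\in(0,1)$ such that $W\subseteq E^\eta(\delta)$ for all
$\delta\in(\underline\delta,1)$.
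\item[(ii)] For every $\epsilon>0$, some smooth compact convex
$W\subset\inter Q^\eta$ is within Hausdorff distance $\epsilon$ of $Q^\eta$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) \emph{Step 1: a finite menu.} Since $W$ is compact and lies in the
interior of $Q^\eta$, we have $\max_{v\in W}\lambda\cdot v<k^\eta(\lambda)$ for
each $\lambda\in\Lambda$. By (\ref{maxmin}), some contract has a positive margin
\[
\min_{m\in M}\lambda\cdot y(m)-\max_{v\in W}\lambda\cdot v
\]
at $\lambda$. The margin of a given contract is continuous in $\lambda$, and
$\Lambda$ is compact. Hence there is a finite menu of contracts whose largest
margin is positive on all of $\Lambda$, and so is at least some $r>0$. For
every $u\in\R^n$, the menu then contains a contract $(b,y)$ with
\begin{equation}
u\cdot(y(m)-v)\geq r\|u\|\qquad\forall m\in M,\ \forall v\in W.
\label{steer}
\end{equation}
Choose $L\geq2r$ so large that $\|y(m)-v\|^2\leq rL$ for all bills $y$ on the
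menu, all $m\in M$ and all $v\in W$. Set $\underline\delta=\sqrt{1-r/L}$.

\medskip

\emph{Step 2: bounded accounts.} Fix $v\in W$ and
$\delta\in(\underline\delta,1)$. Start with balances $u(\varnothing)=0$. At a
history $h$, select from the menu a contract $(b^h,y^h)$ that satisfies
(\ref{steer}) for $u=u(h)$, and define
\begin{equation}
\sigma(h)=b^h,\qquad u(h,m)=\frac{u(h)+v-y^h(m)}{\delta}\quad\forall m\in M.
\label{account}
\end{equation}
If $u=u(h)$ has norm at most $L$, then
\begin{equation}
\|u+v-y^h(m)\|^2\ \leq\ \|u\|(\|u\|-2r)+rL\ \leq\ L(L-2r)+rL
\ =\ \underline\delta^2L^2,
\label{square}
\end{equation}
so $\|u(h,m)\|\leq L$. By induction, $\|u(h)\|\leq L$ at every history.

\medskip

\emph{Step 3: verification.} Let $w(h)=v+(1-\delta)u(h)$. Then (\ref{account})
reads
\begin{equation}
w(h)=(1-\delta)y^h(m)+\delta w(h,m)\qquad\forall m\in M.
\label{pathwise}
\end{equation}
Taking expectations given $b^h$ shows that $w$ satisfies the same recursion
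(\ref{recursion}) as $w^\sigma$. The finite number
$\sup_h\|w(h)-w^\sigma(h)\|$ is therefore at most $\delta$ times itself, and
$w=w^\sigma$. Now (\ref{pathwise}) shows that
$\frac{\delta}{1-\delta}w^\sigma(h,\cdot)$ differs from $-y^h$ by a constant
vector, so it enforces $\sigma(h)$. Thus $\sigma$ is an $\eta$-USPPE, and its
payoff is $w(\varnothing)=v$.

\medskip

(ii) Take a closed ball $D\subset\inter Q^\eta$ of positive radius, and let
$W=(1-\theta)Q^\eta+\theta D$ with $\theta\in(0,1)$. This set is compact and
convex, and it lies in $\inter Q^\eta$. Its Hausdorff distance from $Q^\eta$ is
at most $\theta\operatorname{diam}Q^\eta$, which is below $\epsilon$ for small
$\theta$. Each boundary point of $W$ lies in a translate of the ball $\theta D$
contained in $W$. A hyperplane supporting $W$ at that point is tangent to this
ball there, so it is unique.
\end{proof}

\section{The Folk Theorem}

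We first restate MOP's conditions. Given a plan profile $b$, a \emph{mixed
deviation} of player $j$ is a distribution $\phi_j$ on $B_j\setminus\{b_j\}$.
Its effect on messages and its stage loss are
\[
d_j(\phi_j)=\tilde p(\cdot|b)-\tilde p(\cdot|\phi_j,b_{-j})\in\R^M,\qquad
\ell_j(\phi_j)=g_j(b)-g_j(\phi_j,b_{-j}),
\]
where $\tilde p$ and $g$ are extended linearly to mixtures.

\begin{definition}[Monitoring conditions]
A plan profile $b$ is
\begin{enumerate}
\item \emph{$\eta$-detectable} if $d_j(\phi_j)=0$ implies
$\ell_j(\phi_j)\geq\eta$, for all $j$ and $\phi_j$;
\item \emph{$\eta^*$-detectable with respect to $i$} if $\ell_j(\phi_j)\geq\eta$
whenever $j\neq i$ and the marginal of $d_j(\phi_j)$ on $M_{-i}$ is zero;
\item \emph{$\eta$-identifiable} if
$\min\{\ell_i(\phi_i),\ell_j(\phi_j)\}\geq\eta$ whenever $i\neq j$ and the
vectors $d_i(\phi_i)$ and $d_j(\phi_j)$ are linearly dependent.
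\end{enumerate}
\end{definition}

\begin{definition}[$\eta$-best response property]
Action profiles $\{\overline a^i,\underline a^i:i\in N\}$ have the
\emph{$\eta$-best response property} if, for every $i$, we have
$g_i(\overline a^i)=\max_ag_i(a)$ and $g_i(\underline a^i)=0$, and at each of
these two profiles any change in player $i$'s action lowers $g_i$ by at least
$\eta$.
\end{definition}

\begin{theorem}[MOP, Theorem 19]
\label{folk}
Suppose that $\inter V^*(G)\neq\emptyset$ and that
\begin{enumerate}
\item[(a)] for each $a\in A(G)$, some $(a,\rho)$ is both $\eta$-detectable and
$\eta$-identifiable;
\item[(b)] there are profiles $\{\overline a^i,\underline a^i:i\in N\}$ with the
$\eta$-best response property such that, for each $i$ and each
$a\in\{\overline a^i,\underline a^i\}$, some $(a,\rho)$ is $\eta^*$-detectable
with respect to $i$.
\end{enumerate}
Then $Q^\eta=V^*(G)$. Hence, for every $\epsilon>0$, there are a smooth compact
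convex $W\subset\inter V^*(G)$ within Hausdorff distance $\epsilon$ of $V^*(G)$
and a $\underline\delta\in(0,1)$ such that $W\subseteq E^\eta(\delta)$ for all
$\delta\in(\underline\delta,1)$.
\end{theorem}

We use Farkas' lemma in the following form \cite[Corollary 7.1e]{s}. Let
$f_1,\dots,f_K$ be linear functionals on a finite-dimensional real vector
space $X$. If the inequalities $f_k(x)\geq c_k$ have no common solution in $X$,
then there are $q_k\geq0$ with $\sum_kq_kf_k=0$ and $\sum_kq_kc_k>0$.

\medskip

\begin{proof}
By Theorem \ref{limit}, it suffices to prove $Q^\eta=V^*(G)$. Let $e^i$ be the
$i$th unit vector. If $(v,b,x)$ satisfies (\ref{program}) for $\lambda=-e^i$,
then $x_i\geq0$, and so $v_i\geq\max_{a_i'}g_i(a_i',a_{-i})\geq0$. Thus
$k^\eta(-e^i)\leq0$. Together with $Q^\eta\subseteq V(G)$, this gives
$Q^\eta\subseteq V^*(G)$.

For the converse, fix $\lambda\in\Lambda$. Take $a=\overline a^i$ if
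$\lambda=e^i$ and $a=\underline a^i$ if $\lambda=-e^i$, with $\rho$ as in (b).
Otherwise take $a\in A(G)$ maximizing $\lambda\cdot g(a)$, with $\rho$ as in
(a). In every case $\lambda\cdot g(a)\geq\lambda\cdot v$ for all $v\in V^*(G)$.
So it is enough to enforce $b=(a,\rho)$ by a transfer with
$\lambda\cdot x(m)=0$ for all $m$, since then
$k^\eta(\lambda)\geq\lambda\cdot g(a)$.

For a set of players $J$ and a linear space of transfers $X$, chosen below,
consider the incentive constraints
\begin{equation}
x_j\cdot d_j(b_j')\geq\eta-\ell_j(b_j')\qquad\forall j\in J,\ \forall b_j'\neq b_j.
\label{system}
\end{equation}
Suppose that they have no solution in $X$, and let $q_j(b_j')$ be Farkas
multipliers. Put $z_j=\sum_{b_j'\neq b_j}q_j(b_j')d_j(b_j')$. Whenever
$q_j\neq0$, normalize $q_j$ to a mixed deviation $\phi_j$, so that $z_j$ is a
positive multiple of $d_j(\phi_j)$. The two conclusions of Farkas' lemma give
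\begin{equation}
\sum_{k\in J}x_k\cdot z_k=0\qquad\forall x\in X
\label{dual}
\end{equation}
and a player $j\in J$ with $q_j\neq0$ and $\ell_j(\phi_j)<\eta$. We rule this
out in each case.

\medskip

\emph{Case 1: $\lambda$ has at least two nonzero coordinates.} Let $J=N$, and
let $X$ consist of the transfers with $\lambda\cdot x(m)=0$ for all $m$. Pick
$i\neq j$ with $\lambda_i\neq0$. For any $f\in\R^M$, the transfer
$x(m)=f(m)(\lambda_ie^j-\lambda_je^i)$ belongs to $X$, so (\ref{dual}) gives
$\lambda_iz_j=\lambda_jz_i$. Detectability gives $z_j\neq0$. Hence $z_i\neq0$,
and $d_i(\phi_i)$ and $d_j(\phi_j)$ are linearly dependent. This contradicts
identifiability. So (\ref{system}) has a solution in $X$, which enforces $b$.

\medskip

\emph{Case 2: $\lambda=\pm e^i$.} Let $J=N\setminus\{i\}$, and let $X$ consist
of the transfers that depend only on $m_{-i}$ and have $x_i=0$. In
(\ref{dual}), take $x_j$ to be the indicator of a value of $m_{-i}$ and the
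other components to be zero. This shows that the marginal of $z_j$ on $M_{-i}$
vanishes, which contradicts $\eta^*$-detectability. So (\ref{system}) has a
solution $x\in X$. As for player $i$, a change of action costs her at least
$\eta$ by the best response property. A change of $\rho_i$ alone leaves the
distribution of $m_{-i}$, and hence of $x(m)$, unchanged. Thus $x$ enforces $b$.
\end{proof}

\section{Discussion}

\textbf{The Equilibrium Strategies}

\vspace{2mm}

The proof of Theorem \ref{limit} gives a little more than its statement. One
finite menu, and one rule for selecting from it as a function of the
balances, serve all targets $v\in W$ and all $\delta>\underline\delta$. The
continuation payoff satisfies $\|w^\sigma(h)-v\|\leq(1-\delta)L$ at every
public history, on or off the path. Uniform strictness costs no extra work,
because Section 3 uses only one property of enforcement: its invariance under
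adding a constant vector to the transfer.

\vspace{3mm}

\noindent\textbf{Bounding Sets with Empty Interior}

\vspace{2mm}

The dimension reduction of Fudenberg, Levine and Takahashi \cite{flt} carries
over as well. For an affine subspace $T$ of $\R^n$, let $k_T(\lambda)$ be the
supremum in (\ref{maxmin}) over contracts whose bills take values in $T$. Let
$Q_T$ be the set of $v\in T$ with $\lambda\cdot v\leq k_T(\lambda)$ for all
$\lambda\in\Lambda$. The bill in the proof of Theorem \ref{bound} is an affine
combination of equilibrium payoffs, so that proof shows that
$E^\eta(\delta)\subseteq T$ implies $E^\eta(\delta)\subseteq Q_T$.

Start with $T=\R^n$, and replace $T$ by the affine hull of $Q_T$ until $Q_T$ is
empty or has affine hull $T$. Each replacement lowers the dimension, so the
process stops. If the final $Q_T$ is empty, there is no $\eta$-USPPE for any
$\delta$. If it is a single point $v$, there is a contract with constant bill
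$v$, and repeating its plan profile is an $\eta$-USPPE with payoff $v$.
Otherwise Steps 1--3 apply to any compact subset of the relative interior of
$Q_T$, with bills in $T$ and with $\lambda$ and $u$ parallel to $T$. So whenever
the final $Q_T$ is nonempty, $E^\eta(\delta)$ converges to it in Hausdorff
distance as $\delta\to1$.

\end{document}
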